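\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{arrows,automata,shapes}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\val}{{\rm val}}

\begin{document}
\title{A short proof of the memory bounds for counter-based strategies in finite-horizon Markov decision processes and simple stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a finite-horizon Markov decision process (MDP) or simple stochastic game (SSG), a player tries to reach a target before a deadline. Chatterjee and Ibsen-Jensen showed that, for small $\epsilon>0$ and $n\geq5$ non-terminal states, deterministic counter-based strategies need $\Theta(\log\log\epsilon^{-1}+n)$ bits of memory in the worst case to be $\epsilon$-optimal. We give a short proof, in which both directions rest on one elementary estimate for runs of heads. For all SSGs and all $0<\epsilon<1$ we obtain their upper bound of $\log\log\epsilon^{-1}+n+1$ bits (read as $0$ when negative). For all $n\geq5$ and $0<\epsilon<2^{-40}$ we give an MDP that requires more than $\log\log\epsilon^{-1}+n-5$ bits. In that range the two bounds are therefore only six bits apart.
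\end{abstract}

\section{Introduction}

\smallskip\noindent{\bf MDPs and SSGs.}
A \emph{simple stochastic game (SSG)}~\cite{Condon92} is played by moving a pebble through a graph. Depending on the current state, the next arc is chosen by a maximizing player, by a minimizing player, or by a fair coin. Without the minimizing player, the game is a \emph{Markov decision process (MDP)}~\cite{Puterman}.

\smallskip\noindent{\bf Memory for a finite horizon.}
When the target must be reached within $T$ moves, backward induction gives optimal strategies that count the moves~\cite{FV97,Puterman}. Chatterjee and Ibsen-Jensen~\cite{CI} asked how small the counter can be made if an error of $\epsilon$ is allowed. Their main theorem, for games with $n$ states, has two halves. Memory of size $\log\log\epsilon^{-1}+n+1$ suffices in SSGs~\cite[Theorem~1]{CI}. For small $\epsilon$ and $n\geq5$, memory of size $\Omega(\log\log\epsilon^{-1}+n)$ is necessary in MDPs~\cite[Theorem~10]{CI}.

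Their upper bound relies on a convergence theorem of Ibsen-Jensen and Miltersen~\cite{IJM}, which is proved by transforming an arbitrary game, in several stages, into an extremal one. (A more direct argument in~\cite{IJM} is weaker, and would cost about $\log n$ extra bits here.) Their lower bound uses one construction for each of its two terms. The term $n$ takes seven lemmas, based on estimates for higher-order Fibonacci numbers and a matching between two windows of time. We know of no later simplification.

\smallskip\noindent{\bf Our contribution.}
We prove both halves from one estimate of the probability that $t$ coin tosses contain no $k$ consecutive heads. The only results we quote are the classical ones on the existence of optimal memoryless and Markov strategies.
\begin{itemize}
\item For the upper bound we toss a coin at \emph{every} move, even when a player is choosing. With the arcs suitably labelled, any $n$ consecutive heads decide the game. This replaces the extremal argument.
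\item For the lower bound we use a single chain of coin tosses and put the only choice at the state where the chain restarts. The player can wait for a long run of heads, or take a fair gamble. Waiting is right early on, and gambling is right at the last moment. A small counter gambles either early or never, and in each case a single deviation gains more than $\epsilon$.
\end{itemize}
The second argument also gives a sharper result: for $n\geq5$ and $\epsilon<2^{-40}$ it matches the upper bound up to six bits, instead of a constant factor.

Several ingredients are borrowed. The split into short and long horizons, the gamble, and the idea of a last moment to take it are from~\cite{CI}. The ranking of states in Lemma~\ref{lem:long} is the one in~\cite[Lemma~10 and Theorem~12]{IJM}. That lemma is a variant of the convergence theorem of~\cite{IJM}, which is parameterized by the number of coin toss states instead. The restarting chain is used in both papers, and~\cite{IJM} traces it to Condon~\cite{Condon93}. The recurrence in Lemma~\ref{lem:runs} is classical and also appears in~\cite{CI}. What we add is the coupling, the position of the choice in the chain, and the deviation argument. The separate result of~\cite{CI} on the period of exactly optimal strategies is not treated here.

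\smallskip\noindent{\bf Organization of the paper.}
Section~\ref{sec:def} fixes the model. Section~\ref{sec:counter} proves the upper bound for $\epsilon\leq\frac12$ and the lower bound, which together give the asymptotic theorem. Section~\ref{sec:large} extends the upper bound to $\frac12<\epsilon<1$.

\section{Definitions}\label{sec:def}
We use the model of~\cite{CI}. We write $\log$ for the logarithm to base~$2$.

\smallskip\noindent{\em SSGs, finite-horizon SSGs, and MDPs.}
An SSG $G$ has a terminal state $\perp$ and $n$ non-terminal states, one of which is the start state. Each non-terminal state has two outgoing arcs, and is a \emph{max state} (Player~1 picks the arc), a \emph{min state} (Player~2 picks it), or a \emph{coin toss state} (a fair coin picks it). An MDP is an SSG without min states. We write $G_s$ for $G$ started at $s$.

\smallskip\noindent{\em Plays and objectives.}
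A pebble begins on the start state at time $0$ and crosses one arc per move. Player~1 \emph{wins} $G$ if the pebble ever reaches $\perp$, and he wins the finite-horizon game $G^T$ if this happens by time $T$. Player~1 maximizes the probability of winning, and Player~2 minimizes it.

\smallskip\noindent{\em Strategies and memory.}
A \emph{strategy} deterministically selects an arc, given the history of the play. A \emph{memory-based} strategy keeps a memory, which is updated after each move as a function of the old memory and the new state. Its choices depend only on the current memory and state. It is \emph{counter-based} if the update ignores the state, so that its memories at times $0,1,2,\dots$ form a fixed sequence with $m^{t+1}=\sigma_u(m^t)$. The \emph{memory size} is the logarithm of the number of distinct memories. A strategy with only one memory is \emph{memoryless}.

\smallskip\noindent{\em Values and $\epsilon$-optimal strategies.}
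The games $G$ and $G^T$ have values $\val(G)$ and $\val(G^T)$. A strategy of Player~1 is \emph{$\epsilon$-optimal} if, against every opposing strategy, the winning probability is at least the value minus $\epsilon$. For Player~2 it must be at most the value plus $\epsilon$. \emph{Optimal} means $0$-optimal. We use two standard facts.
\begin{itemize}
\item[(A)] In every SSG $G$ the players have memoryless strategies $\sigma_1^*$ and $\sigma_2^*$ that are optimal in $G_s$ for all $s$~\cite{Condon92,LL}.
\item[(B)] In $G^T$, backward induction gives each player an optimal strategy that depends only on the time and the current state~\cite{FV97}. Such a Markov strategy is counter-based with at most $\max\{1,T\}$ memories.
\end{itemize}

\section{Memory bounds for $\epsilon$-optimal counter-based strategies}\label{sec:counter}

We start with the estimate behind both bounds. A \emph{$k$-run} is a block of $k$ consecutive heads. Let $r_k(t)$ be the probability that $t$ fair coin tosses contain no $k$-run. It is non-increasing in $t$.

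\begin{lemma}\label{lem:runs}
For all integers $t\geq k\geq1$,
\[
4^{-t/2^k}\;\leq\; r_k(t)\;\leq\; e^{-(t-k+2)/2^{k+1}}.
\]
\end{lemma}
\begin{proof}
Write $r=r_k$. The first $k$-run is completed at toss $t+1$ exactly when $t-k$ tosses without a $k$-run are followed by one tail and $k$ heads. Hence
\[
r(t)-r(t+1)=2^{-k-1}\,r(t-k).
\]
Also $r(t)\leq r(t-k)\leq 2r(t)$, because appending a tail and any $k-1$ further tosses creates no $k$-run. So $r(t+1)/r(t)$ lies between $1-2^{-k}$ and $1-2^{-k-1}$. Multiply these bounds, starting from $r(k)=1-2^{-k}$, and use $4^{-y}\leq1-y\leq e^{-y}$ for $0\leq y\leq\frac12$.
\end{proof}

Next we show that the strategies from (A) are nearly optimal when the horizon is long.

\begin{lemma}\label{lem:long}
For every SSG $G$ with $n$ non-terminal states, $\sigma_1^*$ and $\sigma_2^*$ are $r_n(T)$-optimal in $G^T$.
\end{lemma}
\begin{proof}
Let $Z$ consist of $\perp$ and the states $s$ with $\val(G_s)=0$. Let Player~1 follow $\sigma_1^*$, and delete the arcs that he does not use. Give the states of $Z$ rank $0$. Then assign the ranks $1,2,\dots$ one at a time, each to an unranked state that is either
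\begin{itemize}
\item a coin toss state with an arc to a ranked state (label that arc \emph{heads}), or
\item a max or min state all of whose remaining arcs lead to ranked states.
\end{itemize}
If this process got stuck, Player~2 could keep the pebble among the unranked states forever. That is impossible, since these states have positive value and $\sigma_1^*$ is optimal from each of them. So every state gets a rank, which is at most $n$.

Now toss a fair coin at every move, and ignore the outcome at max and min states. Outside $Z$, a move with outcome heads lowers the rank, whatever Player~2 does. An $n$-run therefore forces a visit to $Z$. So the probability that $Z$ is not visited by time $T$ is at most $r_n(T)$.

Take any strategy of Player~2 in $G^T$, and let $p$ be the probability that $\sigma_1^*$ wins against it. Turn it into a strategy for $G$ by switching to $\sigma_2^*$ at the first visit to $Z$ or at time $T$, whichever comes first. After a switch at a state of value $0$, Player~1 wins with probability $0$. So he wins $G$ with probability at most $p+r_n(T)$, and the optimality of $\sigma_1^*$ gives $p\geq\val(G)-r_n(T)$.

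Thus in $G^T$ the strategy $\sigma_1^*$ guarantees at least $\val(G)-r_n(T)$, while $\sigma_2^*$ concedes at most $\val(G)$. Since $\val(G^T)$ lies between these two numbers, the lemma follows.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $G$ be an SSG with $n$ non-terminal states, let $T\geq0$, and let $0<\epsilon\leq\frac12$. Each player has an $\epsilon$-optimal counter-based strategy in $G^T$ of memory size at most $\log\log\epsilon^{-1}+n+1$.
\end{theorem}
\begin{proof}
Let $K=2^{n+1}\log\epsilon^{-1}$, and note that $K\geq2^{n+1}\geq4n$. We must use at most $K$ memories. If $T\leq K$, apply (B). If $T>K$, then $T-n>\frac34K>K\ln2$, so Lemma~\ref{lem:runs} gives $r_n(T)\leq2^{-K/2^{n+1}}=\epsilon$. By Lemma~\ref{lem:long}, one memory suffices.
\end{proof}

\smallskip\noindent{\em The MDP for the lower bound.}
For $k\geq2$, the MDP $M_k$ has one max state $x$ and the coin toss states $1,\dots,k,h,\top$, so $n=k+3$. The start state is $1$. See Figure~\ref{fig:m3}.
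\begin{itemize}
\item From $j\in\{1,\dots,k\}$, heads leads to $j+1$ and tails leads to $x$. Here $k+1$ stands for $\perp$.
\item At $x$ the player can \emph{wait}, by moving to $1$, or \emph{gamble}, by moving to $h$.
\item The arcs of $h$ lead to $\perp$ and $\top$. Both arcs of $\top$ are loops.
\end{itemize}
With at least two moves left, gambling wins with probability exactly $\frac12$. With exactly two moves left, waiting cannot win, because $k\geq2$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,>=stealth',shorten >=1pt,semithick]
\node[state] (trap) at (-4.6,0) {$\top$};
\node[state] (h) at (-2.6,0) {$h$};
\node[draw,regular polygon,regular polygon sides=3] (x) at (0,0) {$x$};
\node[state] (c1) at (2.4,0) {$1$};
\node[state] (c2) at (4.4,0) {$2$};
\node[state] (c3) at (6.4,0) {$3$};
\node[state,accepting] (goal) at (8.4,0) {$\perp$};
\path
(x) edge node[above] {\small wait} (c1)
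(x) edge node[above] {\small gamble} (h)
(c1) edge (c2)
(c2) edge (c3)
(c3) edge (goal)
(c1) edge[bend left=25] (x)
(c2) edge[bend left=35] (x)
(c3) edge[bend left=45] (x)
(h) edge (trap)
(h) edge[bend left=28] (goal)
(trap) edge[loop above] (trap)
(trap) edge[loop below] (trap);
\end{tikzpicture}
\caption{The MDP $M_3$. The player chooses only at the triangle $x$, and play starts at $1$.}
\label{fig:m3}
\end{figure}

The next lemma says that waiting is good when there is enough time, and that a player who waits can find himself at $x$ at any moment.

\begin{lemma}\label{lem:wait}
Let $T\geq k\geq2$, and suppose that the player always waits in $M_k$.
\begin{itemize}
\item[(a)] From $x$, the pebble reaches $\perp$ within $2^{k+3}$ moves with probability at least $\frac34$.
\item[(b)] From the start state, the probability $a_t$ of being at $x$ at time $t$ is at least $r_k(T)/4$, for all $1\leq t\leq T$.
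\end{itemize}
\end{lemma}
\begin{proof}
Again toss a coin at every move, and ignore it at $x$.

(a) Any $(k+1)$-run brings the pebble to $\perp$, and $r_{k+1}(2^{k+3})\leq e^{-3/2}<\frac14$ by Lemma~\ref{lem:runs}.

(b) We have $a_1=\frac12$ and $a_2=\frac14$, so let $t\geq3$. The pebble cannot reach $\perp$ without a $k$-run. Hence at time $t-3$ it is in $\{x,1,\dots,k\}$ with probability at least $r_k(T)$. From each of these states, one of the paths $x\to1\to2\to x$ and $j\to x\to1\to x$ leads to $x$ in exactly three moves, and it is taken with probability $\frac14$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\geq5$ and $0<\epsilon<2^{-40}$. There are an MDP with $n$ non-terminal states and a horizon for which every $\epsilon$-optimal counter-based strategy has memory size greater than $\log\log\epsilon^{-1}+n-5$. In particular, the memory size is $\Omega(\log\log\epsilon^{-1}+n)$.
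\end{theorem}
\begin{proof}
Consider $M_k^T$, where
\[
k=n-3,\qquad K=\lfloor2^{k-2}\log\epsilon^{-1}\rfloor,\qquad T=K+2^{k+3}.
\]
By Lemmas~\ref{lem:runs} and~\ref{lem:wait}(b), for all $1\leq t\leq T$,
\[
a_t\;\geq\;\tfrac14\cdot4^{-T/2^k}\;\geq\;2^{-18}\sqrt\epsilon\;>\;4\epsilon .
\]
Let $\sigma$ be a counter-based strategy with at most $K$ memories. Two of $m^1,\dots,m^{K+1}$ are equal, and each memory determines the next. So every $m^t$ with $t\geq1$ occurs among $m^1,\dots,m^K$. As the pebble is not at $x$ at time $0$, there are only two cases.
\begin{itemize}
\item \emph{The strategy always waits.} Deviate by gambling if the pebble is at $x$ at time $T-2$. On that event the winning probability rises from $0$ to $\frac12$. The gain is $a_{T-2}/2>\epsilon$.
\item \emph{The first time $t\geq1$ at which $\sigma$ prescribes gambling satisfies $t\leq K$.} Then the pebble is at $x$ at time $t$ with probability $a_t$, and at least $2^{k+3}$ moves remain. On that event, deviate by waiting for the rest of the play. By Lemma~\ref{lem:wait}(a), the winning probability rises from $\frac12$ to at least $\frac34$. The gain is at least $a_t/4>\epsilon$.
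\end{itemize}
In both cases $\sigma$ is not $\epsilon$-optimal. So at least $K+1>2^{n-5}\log\epsilon^{-1}$ memories are needed.
\end{proof}

\smallskip\noindent{\em General memory-based strategies.}
In~\cite[Lemma~2]{CI} the term $\log\log\epsilon^{-1}$ is also shown to be necessary for memory-based strategies. The same two deviations give this for $\epsilon<2^{-40}$. Take $M_2^T$ with $K=\lfloor\frac12\log\epsilon^{-1}\rfloor$ and $T=2K+33$, and consider only the play $1,x,1,x,\dots$. Along it, the memory at each visit to $x$ determines the memory at the next. So a strategy with at most $K$ memories either never gambles on this play, or does so within the first $K$ visits, with at least $32$ moves left. Visit $K+16$ occurs at time $T-2$. If the player has waited so far, the history leading to visit $j\leq K+16$ has probability $2^{-j}>4\epsilon$. Deviating after that one history gains more than $\epsilon$, as above. Hence more than $\frac12\log\epsilon^{-1}$ memories are needed.

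\section{The upper bound for large $\epsilon$}\label{sec:large}

This section is not needed for the asymptotic result. We include it because the upper bound in~\cite{CI} is stated without a restriction on $\epsilon$. The expression $\log\log\epsilon^{-1}+n+1$ is undefined for $\epsilon\geq1$ and negative for $\epsilon$ very close to $1$. We show that the bound holds whenever it is non-negative. For this we use one more classical fact.
\begin{itemize}
\item[(C)] Let $\tau$ be the time at which the pebble reaches $\perp$, and let $0<\gamma<1$. The game with payoff $\gamma^\tau$ (and payoff $0$ if $\perp$ is never reached) has a value, and both players have optimal memoryless strategies in it~\cite{Shapley,FV97}.
\end{itemize}

\begin{theorem}\label{thm:large}
Let $G$ be an SSG with $n$ non-terminal states, let $T\geq0$, and let $\frac12<\epsilon<1$. Each player has an $\epsilon$-optimal counter-based strategy in $G^T$ of memory size at most $\max\{0,\log\log\epsilon^{-1}+n+1\}$.
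\end{theorem}
\begin{proof}
Let $K=2^{n+1}\log\epsilon^{-1}$. In (B) we can break ties so that Player~1 always moves to $\perp$ when he can, and Player~2 always avoids $\perp$ when he can. Nothing else matters in the last move, so that move needs no memory of its own, and $\max\{1,T-1\}$ memories suffice. We may therefore assume $T-1>K$. We show that a memoryless strategy is then $\epsilon$-optimal.

Suppose first that $T(T-1)>2^{n+1}$. Then $T>n$, as $2^{n+1}>n^2$. Over the positive integers, $T(T-1)2^{-0.3(T-1)}$ is largest at $T=10$, where it is below $2^4$. Hence $n+1<4+0.3(T-1)$, which gives $T-n+2>0.7(T-1)>K\ln2$. So $r_n(T)\leq\epsilon$ by Lemma~\ref{lem:runs}, and Lemma~\ref{lem:long} applies.

Otherwise $TK<2^{n+1}$, which says that $\gamma=2^{-1/T}$ is less than $\epsilon$. For any pair of strategies, put $p=\Pr[\tau\leq T]$. Since $\tau\geq1$ and $\gamma^T=\frac12$,
\[
p\;\leq\;2\,{\rm E}[\gamma^\tau]\;\leq\;2\gamma p+\gamma(1-p)\;\leq\;p+\gamma .
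\]
Let $u$ be the value in (C). In $G^T$, the memoryless strategy of Player~1 from (C) guarantees at least $2u-\gamma$, and that of Player~2 concedes at most $2u$. Both are therefore $\gamma$-optimal.
\end{proof}

\section{Conclusion}

For $n\geq5$ and $0<\epsilon<2^{-40}$, the number of memories that an $\epsilon$-optimal counter-based strategy needs in the worst case lies between $2^{n-5}\log\epsilon^{-1}$ and $2^{n+1}\log\epsilon^{-1}$, both in MDPs and in SSGs. Up to a constant factor, this is the number of tosses after which a run of $n$ heads has appeared with probability $1-\epsilon$. Beyond such a horizon the deadline can be ignored, and just below it the player may have to count almost every move.

\end{document}
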